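\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\LARGE Variable bandwidth matrices and optimal\\[3pt] kernel regression across critical points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abstract}
We study the Nadaraya-Watson estimator in $\R^d$, $d\ge2$, with a fixed non-negative kernel and one bandwidth matrix for each observation. Away from the critical points of the regression function $r$, an explicit rule removes the second order bias. This answers a question of Nakarmi, Sang and Ge. Our main result includes the critical points. Let $\beta>2$ be any non-integer. Suppose that, around a ball, $r$ is of class $C^\beta$ with nondegenerate critical points and the design density is positive and of class $C^{\beta-1}$, and that the response has a bounded conditional $p$th moment. Then data-driven matrices attain the minimax $L^p$ rate $n^{-\beta/(2\beta+d)}$ on the whole ball for $2\le p<p_*=(2\beta+d)/(\beta-2)$. For $p>p_*$ they attain $n^{-(2+d/p)/(d+4)}$, which is optimal among all averages whose weights are non-negative and chosen without the averaged responses. In contrast, scalar bandwidths that vary by a bounded factor on their own scale cannot improve the classical exponent $4/(d+4)$ of the mean integrated squared error, even for $r(x)=-|x|^2$.

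\section{Introduction}

Consider $i.i.d.$ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\R^d\times\R$. Write $r(x)=E(Y_1|X_1=x)$, and let $f$ be the density of $X_1$. For a kernel $K\ge0$ and a positive definite matrix $\Sigma$, put $K_\Sigma(u)=(\det\Sigma)^{-1/2}K(\Sigma^{-1/2}u)$. A field $\Sigma(x)$ of such matrices defines the estimator
\begin{equation}\label{est}
\bar r(t)=\frac{\sum_{i=1}^nK_{\Sigma(X_i)}(t-X_i)Y_i}{\sum_{i=1}^nK_{\Sigma(X_i)}(t-X_i)},
\end{equation}
where equal weights are used if the denominator is zero. The bandwidth $\Sigma(X_i)^{1/2}$ belongs to the observation and is the same for all $t$. The choice $\Sigma=h^2I$ gives the estimator of Nadaraya \cite{Nad} and Watson \cite{Wat}. Its mean integrated squared error (MISE) is in general of order $n^{-4/(d+4)}$ at best, however smooth $r$ is. The minimax rate for smoothness $\beta$ is $n^{-2\beta/(2\beta+d)}$ (Stone \cite{Sto}). Local polynomials attain it with weights of both signs, whereas (\ref{est}) is always a convex combination of the responses.

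In density estimation, Abramson \cite{Abr} found that bandwidths proportional to $f(X_i)^{-1/2}$ reduce the bias without a signed kernel. Clipped and higher order versions were developed in \cite{McK}, \cite{JMH} and \cite{GS}. Terrell and Scott \cite{TS} and Hall \cite{H92} showed that the gain can be spoiled by the tails of $f$. For regression, Hall \cite{H90} varied the bandwidths of the numerator and the denominator separately, so that the weights no longer sum to one. Nakarmi, Sang and Ge \cite{NSG} kept the form (\ref{est}). For $d=1$ they proved that the bandwidth
\begin{equation}\label{nsg}
h\,f(X_i)^{-1/2}|r'(X_i)|^{-1/4},
\end{equation}
suitably clipped, gives bias $O(h^4)$ where $f|r'|^{1/2}$ is bounded away from zero.

Their work leaves two problems. The first, which they pose, is to find the bandwidth that removes the $h^2$ term when $d\ge2$. The second is the behaviour at critical points of $r$, which their theorems exclude and where their simulations deteriorate. The second problem decides whether the method improves the global rate, since every function with a peak has a critical point.

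We solve both problems for $d\ge2$, the second for nondegenerate critical points. The answer to the first is
\begin{equation}\label{law}
\Sigma(x)=\frac{h^2}{f(x)}\,\Phi(\nabla r(x)),\qquad
\Phi(\xi)=|\xi|^{-1/2}\Big(2I-\frac{\xi\xi^T}{|\xi|^2}\Big).
\end{equation}
Thus the bandwidth is (\ref{nsg}) in the direction of the gradient, and $\sqrt2$ times larger along the level set. Up to a constant, this is the only rotation equivariant rule in $f$, $r$ and $\nabla r$ that removes the $h^2$ term.

The windows in (\ref{law}) grow as they approach a critical point, which is the wrong behaviour. We show that a further stretching along the level sets lets them shrink instead, with the $h^2$ bias still cancelled. The higher order terms can then be cancelled too. For every non-integer $\beta>2$, the resulting estimator has the minimax MISE $n^{-2\beta/(2\beta+d)}$ on a ball that may contain nondegenerate maxima, minima and saddles. We also find its $L^p$ rate for $2\le p<\infty$. Except for a logarithm at one value of $p$, no average with non-negative weights chosen without the averaged responses has a better rate. Locally comparable scalar bandwidths, on the other hand, cannot improve the exponent $4/(d+4)$ across a peak.

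Several earlier ideas are related to ours. Takeda, Farsiu and Milanfar \cite{TFM} attach to each pixel a window elongated along the edges of an image. Conn and Li \cite{CL} use one bandwidth matrix to exploit an index structure. Noh et al.\ \cite{Noh} reduce the leading bias by a metric that depends on the evaluation point. Yoon et al.\ \cite{Yoon} do so by a weight function that satisfies a first order differential equation, and Choi, Hall and Rousson \cite{CHR} by moving the data. To our knowledge, neither (\ref{law}) nor a global rate of higher order for (\ref{est}) has appeared before. Our proof uses the cone supported inverse of the divergence due to Oh and Tataru \cite{OT}; see also \cite{IMOT}, and \cite{BC} for divergence equations with a lower order term.

The theorems are stated in Section \ref{main}. Section \ref{examples} works out the quadratic peak and saddle, and Section \ref{conclusion} summarizes the results and their limits. The proofs are in Section \ref{proofs}.

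\section{Main results}\label{main}

For $s>0$, $C^s$ is the space of functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. We write $\phi:\psi=\tr(\phi\psi)$ for symmetric matrices, and $\dv\phi$ is taken row by row. The following condition is always in force.

\begin{assumption}\label{A1}
The kernel $K$ is non-negative, even, Lipschitz and compactly supported. Moreover $K(0)>0$, $\int K=1$ and $\int vv^TK(v)dv=\kappa I$.
\end{assumption}

The bias of (\ref{est}) is governed by
\[
\B(t)=\int K_{\Sigma(x)}(t-x)\{r(x)-r(t)\}f(x)dx .
\]
Its leading term involves the following operator on symmetric matrix fields:
\begin{equation}\label{L}
L_r\phi=\phi:D^2r+2\nabla r\cdot\dv\phi=2\dv(\phi\nabla r)-\phi:D^2r .
\end{equation}
For a multi-index $\nu$, let $\mu_\nu(\Sigma)=\int u^\nu K_\Sigma(u)du$. Given $\Sigma_0,\Sigma_1,\dots$, let $\mu_{\nu,i}$ be the coefficient of $\tau^i$ in the Taylor series of $\mu_\nu(\sum_j\tau^j\Sigma_j)$. The next proposition adapts the expansions of \cite{JMH}, \cite{GS} and \cite{NSG} to matrices and to finite smoothness.

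\begin{proposition}\label{expansion}
Let $\beta>2$ and let $J$ be the largest integer with $2J+2<\beta$. On a ball centered at $t$, suppose that $r\in C^\beta$, $f\in C^{\beta-1}$, $\Sigma_j\in C^{\beta-1-2j}$ for $0\le j\le J$, and $\Sigma_0\ge cI$ with $c>0$. Take $\Sigma=\sum_{j=0}^Jh^{2j+2}\Sigma_j$, and restrict the integral $\B(t)$ to the ball. Then, as $h\to0$,
\begin{equation}\label{exp}
\B(t)=\sum_{j=0}^Jh^{2j+2}\Big\{\frac\kappa2L_r(f\Sigma_j)+G_j\Big\}(t)+O(h^\beta),
\end{equation}
where $G_0=0$ and
\begin{equation}\label{Gj}
G_j=\sum_{k=2}^{j+1}\sum_{|\nu|=2k}\frac1{\nu!}\sum_{0\ne\sigma\le\nu}\binom\nu\sigma\,\partial^\sigma r\;\partial^{\nu-\sigma}(f\mu_{\nu,j+1-k})
\end{equation}
does not involve $\Sigma_j,\dots,\Sigma_J$. The remainder is uniform given $c$, the radius of the ball and bounds for the norms.
\end{proposition}

Our first theorem is the multivariate form of the rule (\ref{nsg}).

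\begin{theorem}\label{local}
Let $d\ge2$.

(i) If $r$ is twice continuously differentiable, then $L_r\Phi(\nabla r)=0$ wherever $\nabla r\ne0$.

(ii) Let $F(a,y,\xi)$ be a continuously differentiable symmetric matrix function of $a>0$, $y\in\R$ and $\xi\ne0$, with $F(a,y,O\xi)=OF(a,y,\xi)O^T$ for all orthogonal $O$. Suppose that $L_r\{fF(f,r,\nabla r)\}=0$ at all non-critical points, for all smooth $r$ and $f>0$. Then $F$ is a constant multiple of $a^{-1}\Phi(\xi)$.

(iii) Suppose that $r\in C^4$ and $f\in C^3$ near $t$, $f(t)>0$, $\nabla r(t)\ne0$, and $E(Y_1^2|X_1)$ is bounded. Let $\Sigma$ be given by (\ref{law}) in a fixed neighborhood of $t$, with $\Sigma\le Ch^2I$ everywhere. If $h\to0$ and $nh^d\to\infty$, then $\B(t)=O(h^4)$ and
\[
E(\bar r(t)-r(t))^2=O\big(h^8+(nh^d)^{-1}\big).
\]
\end{theorem}

We turn to the global problem. Let $\D$ and $\Omega$ be the closed balls of radii $1$ and $2$ centered at the origin. The risk is measured on $\D$, so that there are no boundary effects.

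\begin{assumption}\label{A2}
The dimension is $d\ge2$, the number $\beta>2$ is not an integer, $2\le p<\infty$, and $E(|Y_1|^p|X_1)\le M^p$. On $\Omega$,
\begin{equation}\label{class}
\|r\|_{C^\beta}\le M,\quad\|f\|_{C^{\beta-1}}\le M,\quad f\ge\frac1M,\quad|\nabla r|+\lambda_{\min}(D^2r)\ge\frac1M,
\end{equation}
where $\lambda_{\min}$ is the smallest absolute value of an eigenvalue.
\end{assumption}

\begin{remark}
The last inequality in (\ref{class}) holds for some $M$ exactly when the critical points of $r$ in $\Omega$ are nondegenerate. This is a generic property of smooth functions. No restriction is placed on the types of the critical points.
\end{remark}

Put
\begin{equation}\label{par}
h=n^{-1/(2\beta+d)},\quad\rho_n=n^{-1/(d+4)},\quad m=\frac{4(\beta-2)}{2\beta+d},\quad p_*=\frac{2\beta+d}{\beta-2}.
\end{equation}
Note that $0<m<2$ and $p_*>2$. We call a sequence of measurable functions $b_n:\R^d\to[n^{-1/d},1]$ \emph{regular} if for every $A>0$ there is $\Lambda$ such that, for all $n$,
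\begin{equation}\label{regular}
\Lambda^{-1}\le b_n(x)/b_n(y)\le\Lambda\quad\text{whenever }|x-y|\le Ab_n(x).
\end{equation}
In Theorems \ref{ideal}--\ref{lower} and their proofs, the constants $c,C>0$ depend only on $d,\beta,p,M,K$, and $\asymp$ denotes two-sided bounds with such constants.

We begin with the ideal estimator, whose matrices depend on $r$ and $f$.

\begin{theorem}\label{ideal}
Under Assumption \ref{A2}, there are matrix fields $\Sigma=\Sigma^{r,f}_n$ and a regular sequence $b_n$ with $cb_n^2I\le\Sigma\le Cb_n^2I$ such that, for all $t\in\D$, $b_n(t)\asymp h(|\nabla r(t)|\vee\rho_n)^{m/2}$ and
\begin{equation}\label{pointwise}
\big(E|\bar r(t)-r(t)|^p\big)^{1/p}\le Cn^{-\beta/(2\beta+d)}\big(|\nabla r(t)|\vee\rho_n\big)^{-d/p_*}.
\end{equation}
\end{theorem}

The true estimator uses half of the sample to select the matrices. Let $\mathcal F_n$ be a finite set of pairs satisfying (\ref{class}) that is $1/n$-dense, in the uniform norm, among all such pairs. From the observations with $i\le n/2$, compute a local polynomial estimator $\check r$ and a kernel density estimator $\check f$, both with bandwidth $h$, as specified in Section \ref{proofs}. Choose $(\tilde r,\tilde f)\in\mathcal F_n$ to minimize
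\begin{equation}\label{pilot}
\|\tilde r-\check r\|+h\|\tilde f-\check f\|,
\end{equation}
where $\|\cdot\|$ is the norm of $L^p(\{|x|\le5/4\})$. Let $\hat r$ be the estimator (\ref{est}) computed from the observations with $i>n/2$, with $\Sigma=\Sigma_n^{\tilde r,\tilde f}$.

\begin{theorem}\label{true}
Under Assumption \ref{A2}, for $n\ge2$,
\[
\Big(E\int_\D|\hat r-r|^p\Big)^{1/p}\le C
\begin{cases}
n^{-\beta/(2\beta+d)},&p<p_*,\\
n^{-\beta/(2\beta+d)}(\log n)^{1/p},&p=p_*,\\
n^{-(2+d/p)/(d+4)},&p>p_*.
\end{cases}
\]
In particular, the MISE of $\hat r$ on $\D$ is at most $Cn^{-2\beta/(2\beta+d)}$.
\end{theorem}

To judge these rates, call $\sum_{i\in\mathcal I}W_i(t)Y_i$ a \emph{non-negative average} if $\mathcal I$ is a fixed set of indices, $W_i\ge0$, $\sum_{i\in\mathcal I}W_i=1$, and the weights are measurable functions of $t$, of all the $X_j$, and of the $Y_j$ with $j\notin\mathcal I$. The weights may also depend on the true $r$ and $f$ in part (ii) below. Both $\bar r$ and $\hat r$ are of this form.

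\begin{theorem}\label{lower}
Let $M$ be large enough in terms of $d,\beta,p$.

(i) For every estimator $r_n$, the supremum of $(E\int_\D|r_n-r|^p)^{1/p}$ over the distributions satisfying Assumption \ref{A2} is at least $cn^{-\beta/(2\beta+d)}$.

(ii) Let $X_i$ be uniform on $\Omega$ and $Y_i=-|X_i|^2+\varepsilon_i$, with independent standard normal errors. This model satisfies Assumption \ref{A2}, and every non-negative average $r_n$ has $(E\int_\D|r_n-r|^p)^{1/p}\ge cn^{-(2+d/p)/(d+4)}$.
\end{theorem}

\begin{remark}
Hence $\hat r$ is rate optimal among all estimators when $p<p_*$, and among all non-negative averages when $p>p_*$. Part (i) is Stone's bound \cite{Sto}. Part (ii) reflects the fact that an average is biased downward at the maximum. Theorem \ref{true} shows that, for $p\ne p_*$, this is the only loss of rate caused by non-negativity.
\end{remark}

The last theorem shows that the matrices cannot be replaced by scalars of the same regularity.

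\begin{theorem}\label{scalar}
Consider the model of Theorem \ref{lower}(ii), in any dimension $d\ge1$. Let $\Sigma=b_n^2I$ for a non-random regular sequence $b_n$. Then, for every $\epsilon>0$ and all large $n$,
\[
E\int_\D(\bar r-r)^2\ge n^{-4/(d+4)-\epsilon}.
\]
\end{theorem}

\begin{remark}
This covers the ideal estimator of \cite{NSG} with a fixed clipping constant. Since all matrices are scalar when $d=1$, it also shows that Theorem \ref{ideal} fails in dimension one.
\end{remark}

\section{Examples}\label{examples}

Let $r(x)=x^TQx/2$ with $Q$ symmetric and invertible. Write $\tau=|x|$ and $e=x/\tau$, and consider
\begin{equation}\label{radial}
\phi=\alpha(\tau)ee^T+\gamma(\tau)(I-ee^T).
\end{equation}
Since $\dv\phi=\{\alpha'+(d-1)(\alpha-\gamma)/\tau\}e$, we have
\[
L_r\phi=\gamma\tr Q+e^TQe\,\{(2d-1)(\alpha-\gamma)+2\tau\alpha'\}.
\]

\textbf{A peak or a pit.} If $Q=\pm I$, then $L_r\phi=0$ exactly when
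\begin{equation}\label{peak}
(d-1)\gamma=(2d-1)\alpha+2\tau\alpha'.
\end{equation}
For a scalar bandwidth, $\gamma=\alpha$ forces $\alpha\propto\tau^{-d/2}$, so the windows must grow toward the peak. With matrices and $d\ge2$ we may take $\alpha=\tau^m$ for any $m>0$, and $\gamma=(2d-1+2m)\alpha/(d-1)$. A window stretched along the tangent of a level set reaches points that lie lower than its center. The observation therefore raises the estimate at those points, and this offsets the downward bias.

\textbf{A saddle.} If $\tr Q=0$, then $L_r\phi=0$ exactly when
\begin{equation}\label{saddle}
(2d-1)\gamma=(2d-1)\alpha+2\tau\alpha'.
\end{equation}
Again $\alpha=\tau^m$ gives a positive solution.

These two cases cover every $Q$. Indeed, for an invertible matrix $S$, put $r^S(y)=r(Sy)$ and $\phi^S(y)=S^{-1}\phi(Sy)S^{-T}$. Then
\begin{equation}\label{affine}
(L_{r^S}\phi^S)(y)=(L_r\phi)(Sy).
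\end{equation}
We can choose $S$ so that $S^TQS=\pm I$ if $Q$ is definite, and $\tr(S^TQS)=0$ otherwise. The norms of $S$ and $S^{-1}$ can be bounded in terms of $d$ and those of $Q$ and $Q^{-1}$.

\section{Conclusion}\label{conclusion}

In dimension $d\ge2$, the rule (\ref{nsg}) becomes the matrix rule (\ref{law}). Under Assumption \ref{A2}, modified matrices of bounded condition number give the minimax MISE across maxima, minima and saddles. For an infinitely differentiable positive design density and an infinitely differentiable $r$ with nondegenerate critical points, the MISE can thus be made $O(n^{-1+\epsilon})$ for any $\epsilon>0$, with a fixed non-negative kernel.

Theorem \ref{true} describes what the form (\ref{est}) can achieve. It does not improve on local polynomials, and it uses one as a pilot to shape the windows. The constants $\beta$ and $M$ are taken as known, the search in (\ref{pilot}) is not meant to be computationally efficient, and we report no simulations. We have not treated degenerate critical points, the exact rate at integer $\beta$, or the logarithm at $p=p_*$.

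\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{expansion}]

\textbf{Step 1}. Let $g$ and a positive definite field $S$ be smooth near $t$. The map $x\mapsto S(x)^{-1/2}(x-t)$ is a diffeomorphism near $t$. Taking its value $hv$ as the new variable gives
\[
\int K_{h^2S(x)}(t-x)g(x)dx=\int K(v)F_t(hv)dv.
\]
Here $F_t(y)$ is smooth in $(t,y)$ and in any parameters on which $g$ and $S$ depend smoothly. So the integral is a smooth even function of $h$. Its integral in $t$ against a test function $\psi$ equals $\iint g(x)K(v)\psi(x+hS(x)^{1/2}v)dvdx$. Expanding $\psi$ and integrating by parts, we find that its Taylor series in $h$ is
\[
\sum_{k\ge0}h^{2k}\sum_{|\nu|=2k}\frac1{\nu!}\partial^\nu\{g\mu_\nu(S)\}(t).
\]
Apply this to $g=rf$ and to $g=f$, with $S=\sum_j\tau^j\Sigma_j$, and then set $\tau=h^2$. The terms with $k=0$ cancel in $\B(t)$. The terms with $k=1$ give $\frac\kappa2h^2L_r(fS)$, and those with $k\ge2$ give the $G_j$ by Leibniz's rule. This proves (\ref{exp}) for smooth data, with remainder $O(h^{2J+4})=O(h^\beta)$.

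\textbf{Step 2}. In general, replace $r$, $f$ and $\Sigma_j$ by their Taylor polynomials at $t$ of the largest degrees less than $\beta$, $\beta-1$ and $\beta-1-2j$. The coefficients in (\ref{exp}) do not change. Indeed, they contain at most $2J+2$ derivatives of $r$, $2J+1$ of $f$, and $2J+1-2j$ of $\Sigma_j$.

Only points with $|x-t|\le Ch$ contribute to $\B(t)$. There $r$ changes by $O(h^\beta)$, while $f$ and $h^{-2}\Sigma$ change by $O(h^{\beta-1})$. Since $K$ is Lipschitz, $K_{\Sigma(x)}(t-x)$ changes by $O(h^{\beta-1-d})$. As $r(x)-r(t)=O(h)$, the integral changes by $O(h^\beta)$. Finally, Step 1 applies uniformly to the polynomials, because their coefficients lie in a compact set on which $\Sigma_0(t)\ge cI$.
\end{proof}

Write $w_t(x)=K_{\Sigma(x)}(t-x)$. Suppose that $cb_n^2I\le\Sigma\le Cb_n^2I$ with $b_n$ regular. Then Assumption \ref{A1} and (\ref{regular}) give, with $b=b_n(t)$,
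\begin{equation}\label{window}
cb^{-d}1\{|x-t|\le cb\}\le w_t(x)\le Cb^{-d}1\{|x-t|\le Cb\}.
\end{equation}

\begin{lemma}\label{stoch}
Let $\Sigma$ be non-random and satisfy (\ref{window}) with $nb^d\ge1$. Suppose that $c\le f\le C$ on $\{|x-t|\le Cb\}$, $|r(t)|\le M$, and $E(|Y_1|^p|X_1)\le M^p$ with $p\ge2$. Then
\[
\big(E|\bar r(t)-r(t)|^p\big)^{1/p}\le C\{|\B(t)|+(nb^d)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
By the binomial tail bound, $n^{-1}\sum_iw_t(X_i)\ge c$ outside an event of probability at most $e^{-cnb^d}\le C(nb^d)^{-p/2}$. This event depends only on the design. On it we use Jensen's inequality, which gives $E(|\bar r(t)-r(t)|^p|X_1,\dots,X_n)\le(2M)^p$. Off it, $|\bar r(t)-r(t)|\le C|n^{-1}\sum_i\zeta_i|$, where $\zeta_i=w_t(X_i)(Y_i-r(t))$. Now $E\zeta_i=\B(t)$, $E\zeta_i^2\le Cb^{-d}$ and $E|\zeta_i|^p\le Cb^{-d(p-1)}$. Rosenthal's inequality completes the proof.
\end{proof}

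\begin{proof}[Proof of Theorem \ref{local}]
Let $W(\xi)=\frac43|\xi|^{3/2}$. Then $\Phi=D^2W$ and $2\Phi(\xi)\xi=\nabla W(\xi)$. Hence
\[
2\dv\{\Phi(\nabla r)\nabla r\}=\dv\{(\nabla W)(\nabla r)\}=\Phi(\nabla r):D^2r,
\]
and (i) follows from (\ref{L}).

For (ii), put $\tau=|\xi|$ and $e=\xi/\tau$. Equivariance gives $aF=\alpha ee^T+\gamma(I-ee^T)$, where $\alpha$ and $\gamma$ are functions of $(a,y,\tau)$. With $r_{ee}=e^TD^2r\,e$, formula (\ref{L}) gives
\[
L_r(fF)=(\alpha+2\tau\alpha_\tau)r_{ee}+(2\alpha-\gamma)(\Delta r-r_{ee})+2\alpha_a\nabla f\cdot\nabla r+2\alpha_y\tau^2.
\]
At a given point, $D^2r$ and $\nabla f$ can be chosen freely. So $\alpha_a=\alpha_y=0$, $\alpha+2\tau\alpha_\tau=0$ and $\gamma=2\alpha$, as claimed.

Part (iii) follows from (i), Proposition \ref{expansion} with $\beta=4$ and $J=0$, and Lemma \ref{stoch} with $b=h$.
\end{proof}

For Theorem \ref{ideal} we must solve $L_r\phi=g$ with bounds at every distance from the critical points. Let $(r,f)$ satisfy (\ref{class}). By the inverse function theorem, the critical points in $\Omega$ are at mutual distance at least $c$, so there are at most $C$ of them. Also, a point $x$ with $|x|\le7/4$ and $|\nabla r(x)|\le c$ is within $C|\nabla r(x)|$ of one of them. Choose a closed ball $U$ centered at $0$, of radius between $5/4$ and $7/4$, whose boundary is at distance at least $c$ from all critical points. Let $Z$ be the set of critical points in $U$, and put $\rho(x)=1\wedge\operatorname{dist}(x,Z)$, with $\rho=1$ if $Z$ is empty. Then $|\nabla r|\asymp\rho$ on $U$.

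For non-integer $s>0$ and $a\in\R$, let $C^s_a$ be the space of functions on $U\setminus Z$ with finite norm
\[
\|g\|_{s,a}=\sum_{k\le\lfloor s\rfloor}\sup\rho^{k-a}|D^kg|+\sup_{0<|x-y|\le\rho(x)/2}\rho(x)^{s-a}\frac{|D^{\lfloor s\rfloor}g(x)-D^{\lfloor s\rfloor}g(y)|}{|x-y|^{s-\lfloor s\rfloor}} .
\]
Let $\dot C^s_a$ be the same space on $\R^d\setminus\{0\}$, with $\rho(x)=|x|$. The lower indices add under multiplication, and a derivative lowers both indices by one. A smooth homogeneous function of degree $k$ maps $g\in C^s_a$ into $C^s_{ka}$, provided $\rho^{-a}g$ stays in a compact subset of its domain. By (\ref{class}), $\nabla r$ is bounded in $C^{\beta-1}_1$, and $f$ and $1/f$ are bounded in $C^{\beta-1}_0$. For $1<s\le\beta-1$ and any function $v$,
\begin{equation}\label{Lbound}
\|L_v\phi\|_{s-1,a}\le C\|\nabla v\|_{\beta-1,1}\|\phi\|_{s,a}.
\end{equation}

Fix a smooth function $\chi$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and write $\chi_\delta=\chi(\cdot/\delta)$. For $z\in Z$, take $z$ as the origin and put $Q=D^2r(z)$, $r_Q(x)=x^TQx/2$ and $v_z=r-r(z)-r_Q$. Taylor's formula gives, for small $\delta$ and in the norm of $\dot C^{\beta-1}_1$,
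\begin{equation}\label{small}
\|\nabla(\chi_\delta v_z)\|_{\beta-1,1}\le C\delta^\eta,\qquad\eta=1\wedge(\beta-2).
\end{equation}

We also use the kernels $H(y)=\omega(y/|y|)\,y/|y|^d$, where $\omega$ is smooth on the unit sphere with integral one. They satisfy $\dv(H*g)=g$. For $g$ supported in a fixed ball, convolution with $H$ maps $L^\infty$ boundedly into $C^s_{loc}$ for $0<s<1$. It maps $C^s$ boundedly into $C^{s+1}_{loc}$ for non-integer $s>0$. These are the classical H\"older estimates for an operator of order $-1$; see \cite[Chapter VI, \S5.3]{Ste}.

\begin{lemma}\label{inverse}
Fix finitely many pairs $(s,a)$, with $s\in(1,\beta-1]$ not an integer and $a>-d/2$. There is one linear operator $R$ such that, for each of these pairs and each $g\in C^{s-1}_a$,
\[
L_rRg=g\ \text{ on }U\setminus Z,\qquad\|Rg\|_{s,a}\le C\|g\|_{s-1,a}.
\]
The constant may depend on the pairs.
\end{lemma}

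\begin{proof}
For vectors $\xi\ne0$ and $V$, define the symmetric matrix
\[
\Pi(\xi)V=\frac{V\xi^T+\xi V^T}{2|\xi|^2}-\frac{(V\cdot\xi)\xi\xi^T}{2|\xi|^4}.
\]
It maps $\xi$ to $V/2$. So (\ref{L}) gives, for a vector field $V$,
\begin{equation}\label{lift}
L_r\{\Pi(\nabla r)V\}=\dv V-q\cdot V,
\end{equation}
where $q$ is defined by $q\cdot V=(\Pi(\nabla r)V):D^2r$ and is bounded in $C^{\beta-2}_{-1}$.

\textbf{Step 1}. We invert $L_{r_Q}$ on $\R^d\setminus\{0\}$. Let $g\in\dot C^{s-1}_a$. Take a smooth partition $\sum_{j\in\mathbb Z}\zeta(2^jx)=1$ with $\zeta$ supported in an annulus. Let $\zeta_1$ be smooth, supported in a larger annulus, and equal to one on the support of $\zeta$. With $\omega$ constant, put
\[
V=\sum_j\zeta_1(2^j\cdot)\;H*\{\zeta(2^j\cdot)g\}.
\]
The sum is locally finite, with bounded overlap. By scaling, $V\in\dot C^s_{a+1}$. Also $\dv V-g\in\dot C^s_a$, since it consists of the terms in which $\zeta_1$ is differentiated. For $r_Q$ the coefficient $q$ is smooth and homogeneous of degree $-1$. Hence by (\ref{lift}),
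\[
g_1=g-L_{r_Q}\{\Pi(Qx)V\}\in\dot C^s_a,
\]
which is one derivative better than $g$. Now let
\[
u(x)=\frac12\int_0^1\tau^{d/2-1}g_1(\tau x)d\tau .
\]
Since $\|g_1(\tau\cdot)\|_{s,a}=\tau^a\|g_1\|_{s,a}$ and $a>-d/2$, we have $u\in\dot C^s_a$. Integration by parts gives
\[
L_{r_Q}(uQ^{-1})=d\,u+2x\cdot\nabla u=g_1 .
\]
Therefore $R_Qg=\Pi(Qx)V+uQ^{-1}$ is a right inverse of $L_{r_Q}$, bounded from $\dot C^{s-1}_a$ to $\dot C^s_a$.

\textbf{Step 2}. We solve the equation near $Z$. By (\ref{Lbound}) and (\ref{small}), we can fix $\delta\ge c$ so that $L_{\chi_\delta v_z}R_Q$ has norm at most $1/2$ on each of the spaces $\dot C^{s-1}_a$. We also require the balls of radius $4\delta$ about the points of $Z$ to be disjoint and to lie in $U$. Then
\[
R_z=R_Q(I+L_{\chi_\delta v_z}R_Q)^{-1},
\]
defined by the Neumann series, is a right inverse of $L_{r_Q+\chi_\delta v_z}$. The latter operator equals $L_r$ within distance $\delta$ of $z$. Put $\phi_1=\sum_z\chi_{\delta/2}R_z(\chi_\delta g)$, each term being centered at its own $z$. Then $\|\phi_1\|_{s,a}\le C\|g\|_{s-1,a}$. The residual $g_2=g-L_r\phi_1$ vanishes within distance $\delta/2$ of $Z$, and $\|g_2\|_{C^{s-1}(U)}\le C\|g\|_{s-1,a}$.

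\textbf{Step 3}. We carry the residual out of $U$ along cones that miss $Z$. Extend $g_2$ linearly to a compactly supported function in $C^{s-1}(\R^d)$. Let $y$ be at distance at least $\delta/4$ from $Z$. Since $d\ge2$ and $Z$ has at most $C$ points, some unit vector $\theta$ makes an angle at least $c$ with every $z-y$, $z\in Z$. So there are a circular cone $\Gamma$ about $\theta$, of half-angle between $c$ and $\pi/3$, and a number $\delta_1\in[c,\delta/8]$ such that
\[
\Gamma_y=\{x:|x-y|\le\delta_1\}+\Gamma
\]
is at distance at least $\delta_1$ from $Z$. By a partition of unity with at most $C$ terms, it suffices to treat $g_2$ supported in one such ball $\{|x-y|\le\delta_1\}$.

Choose $\omega$ so that $H$ is supported in $\Gamma$. Let $\tilde q$ be a compactly supported field, bounded in $C^{\beta-2}(\R^d)$, that equals $q$ on $U\cap\{\rho\ge\delta_1\}$. Consider the equation
\begin{equation}\label{volterra}
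w=g_2+\tilde q\cdot(H*w).
\end{equation}
We have $\int|H(x)|e^{-\lambda\theta\cdot x}dx\le C/\lambda$. So for a large constant $\lambda$, the right side is a contraction in the norm $\sup e^{-\lambda\theta\cdot x}|w(x)|$. The solution is supported in a fixed ball and satisfies $\|w\|_\infty\le C\|g_2\|_\infty$. Since $\Gamma+\Gamma=\Gamma$, every term of its Neumann series is supported in $\Gamma_y$. The same is then true of $V=H*w$.

As $w$ is bounded, $V\in C_{loc}^{s-\lfloor s\rfloor}$. We now use (\ref{volterra}) and the H\"older estimate for $H$ alternately, gaining one derivative each time. Since $s-1\le\beta-2$, this continues until $\|V\|_{C^s(U)}\le C\|g_2\|_{C^{s-1}}$. On $U$ we have $\tilde q\cdot V=q\cdot V$. By (\ref{lift}) and (\ref{volterra}), $\phi_2=\Pi(\nabla r)V$ solves $L_r\phi_2=g_2$. It vanishes within distance $\delta_1$ of $Z$, so $\|\phi_2\|_{s,a}\le C\|g\|_{s-1,a}$. Let $Rg$ be the sum of $\phi_1$ and the pieces $\phi_2$.
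\end{proof}

The next lemma joins the rule (\ref{law}) to the solutions of Section \ref{examples} while keeping the matrices positive.

\begin{lemma}\label{positive}
There is a symmetric matrix field $\phi_0$ on $U\setminus Z$ with $L_r\phi_0=0$, $\|\phi_0\|_{\beta-1,m}\le C$ and $\phi_0\ge c\rho^mI$.
\end{lemma}

\begin{proof}
In this proof the constants do not depend on the small parameter $\epsilon$ until it is fixed. Let
\[
\alpha(\tau)=\tau^m(\tau^2+\epsilon^2)^{-m/2-1/4}\asymp\tau^{-1/2}\wedge\epsilon^{-m-1/2}\tau^m,
\]
and define $\|g\|^*_s=\|g\|_{s,-1/2}+\epsilon^{m+1/2}\|g\|_{s,m}$. Then $|g|\le C\|g\|_s^*\,\alpha(\rho)$. Also $-1/2\le\tau\alpha'/\alpha\le m$, and $|\tau^k\alpha^{(k)}|\le C_k\alpha$ for each $k$.

For $z\in Z$, define $\gamma$ by (\ref{peak}) if $Q$ is definite and by (\ref{saddle}) otherwise. Since $(2d-1)\alpha+2\tau\alpha'\ge(2d-2)\alpha$ and $d\ge2$, we have $\gamma\asymp\alpha$. By (\ref{radial}) and (\ref{affine}) we obtain a field $\Psi_z$, centered at $z$, with
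\[
L_{r_Q}\Psi_z=0,\qquad\Psi_z\ge c\,\alpha(|x-z|)I,\qquad\|\Psi_z\|^*_{\beta-1}\le C,
\]
where the last norm is taken on $\R^d\setminus\{z\}$.

Let $\vartheta:\R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put $\vartheta_z(x)=\vartheta(\log|x-z|/\log\epsilon)$. Then $\nabla\vartheta_z$ is supported in $\epsilon\le|x-z|\le\epsilon^{1/2}$, and $\|\nabla\vartheta_z\|_{\beta-1,-1}\le C/|\log\epsilon|$. Define
\[
\phi=\Big(1-\sum_z\vartheta_z\Big)\Phi(\nabla r)+\sum_z\vartheta_z\Psi_z .
\]
The field $\Phi(\nabla r)$ is bounded in $C^{\beta-1}_{-1/2}$ and is at least $c\rho^{-1/2}I$. For functions supported in $\{\rho\ge\epsilon\}$, the norm $\|\cdot\|_s^*$ is at most $C\|\cdot\|_{s,-1/2}$. Hence $\|\phi\|^*_{\beta-1}\le C$ and $\phi\ge c\,\alpha(\rho)I$. By Theorem \ref{local}(i),
\[
L_r\phi=\sum_z\big[\vartheta_zL_{v_z}\Psi_z+2\nabla r\cdot\{\Psi_z-\Phi(\nabla r)\}\nabla\vartheta_z\big].
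\]
Using (\ref{Lbound}) and (\ref{small}) with $\delta=\epsilon^{1/2}$, we get
\[
\|L_r\phi\|^*_{\beta-2}\le C\big(\epsilon^{\eta/2}+1/|\log\epsilon|\big).
\]
Apply Lemma \ref{inverse} with the pairs $(\beta-1,-1/2)$ and $(\beta-1,m)$; note that $-1/2>-d/2$. Then $\phi_0=\phi-RL_r\phi$ satisfies $L_r\phi_0=0$ and
\[
|\phi_0-\phi|\le C\big(\epsilon^{\eta/2}+1/|\log\epsilon|\big)\alpha(\rho).
\]
For a small constant $\epsilon$ it follows that $\phi_0\ge c\,\alpha(\rho)I$. With $\epsilon$ fixed, $\alpha(\rho)\asymp\rho^m$, and the lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ideal}]
We may assume that $n$ exceeds a constant, since the left side of (\ref{pointwise}) is at most $2M$.

\textbf{Step 1}. We cancel all terms of (\ref{exp}). Let $m_j=2-(j+1)(2-m)$ for $0\le j\le J$. Since $j+1<\beta/2$ and $2-m=2(d+4)/(2\beta+d)$,
\[
m_j>2-\frac{\beta(d+4)}{2\beta+d}>-\frac d2 .
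\]
So Lemma \ref{inverse} applies to the pairs $(\beta-1-2j,m_j)$. Put $\Sigma_0=\phi_0/f$ and, successively,
\[
\Sigma_j=-\frac2{\kappa f}RG_j,\qquad1\le j\le J.
\]
We claim that $\|\Sigma_j\|_{\beta-1-2j,m_j}\le C$. This holds for $j=0$. Assume it for the indices below $j$.

For $|\nu|=2k$, the function $\mu_\nu$ is smooth and homogeneous of degree $k$ on the positive definite matrices. The coefficient $\mu_{\nu,i}$ is a linear combination of terms $D^l\mu_\nu(\Sigma_0)[\Sigma_{i_1},\dots,\Sigma_{i_l}]$ with $i_1+\dots+i_l=i$. Hence $f\mu_{\nu,i}$ is bounded in $C^{\beta-1-2i}_{km-i(2-m)}$ for $i<j$. Also $\partial^\sigma r$ is bounded in $C^{\beta-|\sigma|}_{2-|\sigma|}$. In (\ref{Gj}) we have $i+k=j+1$ and $1\le|\sigma|\le2k$. So every term there is bounded in $C^{\beta-2-2j}_{m_j}$, and Lemma \ref{inverse} gives the claim. By construction,
\begin{equation}\label{cancel}
\frac\kappa2L_r(f\Sigma_j)+G_j=0\quad\text{on }U\setminus Z,\qquad0\le j\le J.
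\end{equation}

\textbf{Step 2}. We define the matrices. Let $\bar\rho=\rho\vee\rho_n$ and $b_n=h\bar\rho^{m/2}$. By (\ref{par}), $h=\rho_n^{1-m/2}$, so $b_n/\bar\rho=(\rho_n/\bar\rho)^{1-m/2}\le1$ and $\rho_n\le b_n\le h$.

The sequence $b_n$ is regular. Indeed, let $|x-y|\le Ab_n(x)$. Then $\bar\rho(y)\le(1+A)\bar\rho(x)$. If $Ab_n(x)\le\bar\rho(x)/2$, then $\bar\rho(y)\ge\bar\rho(x)/2$. Otherwise $\bar\rho(x)\le C_A\rho_n\le C_A\bar\rho(y)$.

Set
\[
\Sigma^{r,f}_n(x)=\begin{cases}\sum_{j=0}^Jh^{2j+2}\Sigma_j(x),&x\in U\text{ and }\rho(x)\ge A_0\rho_n,\\ b_n(x)^2I,&\text{otherwise.}\end{cases}
\]
We have $|h^{2j}\Sigma_j|\le C\rho^m(\rho_n/\rho)^{j(2-m)}$ and $\Sigma_0\ge c\rho^mI$. So for a large constant $A_0$, $cb_n^2I\le\Sigma_n^{r,f}\le Cb_n^2I$, and (\ref{window}) holds.

\textbf{Step 3}. We show that
\begin{equation}\label{bias}
|\B(t)|\le Ch^\beta\bar\rho(t)^{-d/p_*},\qquad t\in\D.
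\end{equation}
Let $A_1\ge2A_0$ be a large constant. If $\rho(t)\le A_1\rho_n$, then $w_t$ is supported within $C\rho_n$ of a critical point. There $|r(x)-r(t)|\le C\rho_n^2$. Since $\rho_n^2=h^\beta\rho_n^{-d/p_*}$, (\ref{bias}) follows.

If $\rho(t)>A_1\rho_n$, put $\ell=\rho(t)/4$ and $\lambda=h\ell^{m/2-1}=(\rho_n/\ell)^{1-m/2}$. For $A_1$ large, $\lambda$ is small and $w_t$ is supported in $\{|x-t|\le\ell\}$. On this ball the first formula for $\Sigma_n^{r,f}$ applies. For $|y|\le1$, define
\[
r^*(y)=\frac{r(t+\ell y)-r(t)}{\ell^2},\qquad f^*(y)=f(t+\ell y),\qquad\Sigma_j^*(y)=\ell^{-m_j}\Sigma_j(t+\ell y).
\]
These functions satisfy the conditions of Proposition \ref{expansion} with uniform constants. Moreover,
\[
\Sigma_n^{r,f}(t+\ell y)=\ell^2\sum_j\lambda^{2j+2}\Sigma_j^*(y).
\]
So $\B(t)$ is $\ell^2$ times the integral in that proposition for the starred functions, with $\lambda$ in place of $h$. Its $j$th coefficient is $\ell^{-m_j}$ times the left side of (\ref{cancel}) at $t$, and hence is zero. Therefore $|\B(t)|\le C\ell^2\lambda^\beta=Ch^\beta\ell^{-d/p_*}$, which is (\ref{bias}).

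Finally, by (\ref{par}),
\begin{equation}\label{var}
(nb_n(t)^d)^{-1/2}=h^\beta\bar\rho(t)^{-d/p_*}.
\end{equation}
Since $\rho\asymp|\nabla r|$ on $\D$, the theorem follows from Lemma \ref{stoch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{true}]
Again we may assume that $n$ is large.

\textbf{Step 1}. We bound the error of the pilot. Let $n_1=\lfloor n/2\rfloor$. Let $\check f$ be a kernel density estimator with bandwidth $h$, based on a bounded, compactly supported kernel whose moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish. Let $\check r(t)$ be the value at $t$ of the least squares polynomial of degree $\lfloor\beta\rfloor$ fitted to the points with $|X_i-t|\le h$. We set $\check r(t)=0$ if the Gram matrix of the monomials in $(X_i-t)/h$, divided by $n_1h^d$, has an eigenvalue below a small constant $c$.

Let $|t|\le5/4$. As $f\ge1/M$, Bernstein's inequality shows that this exception has probability at most $Ce^{-cnh^d}$. Otherwise $|\check r(t)-r(t)|$ is at most a constant times
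\[
\sum_{|\nu|\le\lfloor\beta\rfloor}\Big|\frac1{n_1h^d}\sum_{i\le n_1}\Big(\frac{X_i-t}h\Big)^\nu1\{|X_i-t|\le h\}\{Y_i-P_t(X_i)\}\Big|,
\]
where $P_t$ is the Taylor polynomial of $r$ at $t$. Each inner average has mean $O(h^\beta)$, and $(nh^d)^{-1/2}=h^\beta$. By Rosenthal's inequality, $E|\check r(t)-r(t)|^p\le Ch^{\beta p}$. In the same way $E|\check f(t)-f(t)|^p\le Ch^{(\beta-1)p}$. By (\ref{pilot}) and the triangle inequality,
\[
\Delta:=\|\tilde r-r\|+h\|\tilde f-f\|\le2\|\check r-r\|+2h\|\check f-f\|+C/n .
\]
Hence $E\Delta^p\le Ch^{\beta p}$.

\textbf{Step 2}. Condition on the first half of the sample. The pair $(\tilde r,\tilde f)$ satisfies (\ref{class}), so the preceding construction applies to it. Let $w_t$, $\bar\rho$ and $\tilde\B$ refer to this pair. Let $\B$ be computed with the same $w_t$ and the true $(r,f)$. With $g=r-\tilde r$,
\[
\B(t)-\tilde\B(t)=\int w_t(x)\{g(x)-g(t)\}f(x)dx+\int w_t(x)\{\tilde r(x)-\tilde r(t)\}(f-\tilde f)(x)dx .
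\]
On the support of $w_t$ we have $|x-t|\le Ch$, so $|\tilde r(x)-\tilde r(t)|\le Ch$. Also $\int w_t(x)dt=1$, and $\int w_t(x)dx\le C$ by (\ref{window}). Schur's test gives $\|\B-\tilde\B\|_{L^p(\D)}\le C\Delta$.

Now apply Lemma \ref{stoch} to the second half of the sample, with (\ref{bias}) for $\tilde\B$ and with (\ref{var}). The conditional expectation of $\int_\D|\hat r-r|^p$ is at most
\[
C\Delta^p+Ch^{\beta p}\int_\D\bar\rho^{-dp/p_*}.
\]
Since $\tilde r$ has at most $C$ critical points, the last integral is at most $C$, $C\log n$ or $C\rho_n^{d-dp/p_*}$, according as $p<p_*$, $p=p_*$ or $p>p_*$. In the third case, $h^{\beta p}\rho_n^{d-dp/p_*}=\rho_n^{2p+d}$. Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For large $M$, Assumption \ref{A2} holds for the uniform design on $\Omega$, standard normal errors, and every $r=-|x|^2+g$ with $g$ in a small ball of $C^\beta$. Stone's lower bound \cite{Sto} states that the minimax $L^2(\D)$ error over such a ball is at least $cn^{-\beta/(2\beta+d)}$. Adding $|X_i|^2$ to each $Y_i$ reduces our problem to that one. This gives (i), since $p\ge2$.

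For (ii), let $|t|\le\rho_n$, and let $N$ be the number of $X_i$ with $|X_i|\le2\rho_n$. Then $EN\le Cn\rho_n^d=C\rho_n^{-4}$. Condition on the design and on the responses that determine the weights. If these $N$ points receive total weight at least $1/2$, then the conditional variance is at least $1/(4N)$. If not, the conditional mean is at most $-2\rho_n^2$, while $r(t)\ge-\rho_n^2$. Since $N\le2EN$ with probability at least $1/2$, we get $E(r_n(t)-r(t))^2\ge c\rho_n^4$. By Jensen's inequality, $E\int_\D|r_n-r|^p\ge c\rho_n^{2p+d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Write $b=b_n$, and define $\delta$ by $\delta^{d+4}=E\int_\D(\bar r-r)^2$. Fix $\epsilon\in(0,1)$. Here the constants may depend on $\epsilon$ and on the constants in (\ref{regular}). We may assume that $\delta$ is smaller than any given constant.

\textbf{Step 1}. We derive three consequences of (\ref{window}). Let $t\in\D$ and $S=n^{-1}\sum_iw_t(X_i)$. Then $\B(t)=E\{S(\bar r(t)-r(t))\}$, and $ES^2\le C$ because $nb^d\ge1$. Hence
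\begin{equation}\label{s1}
\int_\D\B^2\le C\delta^{d+4}.
\end{equation}
Next, the number $N$ of positive $w_t(X_i)$ is binomial with $EN\asymp nb(t)^d\ge1$. So the mean squared error at $t$ is at least $E(N^{-1};N\ge1)\ge P(N\ge1)^2/EN$. This gives
\begin{equation}\label{s2}
\delta^{d+4}\ge\frac cn\int_\D b^{-d}.
\end{equation}
Finally, for $|t|\le cb(0)$ we have $\B(t)=\int w_t(x)(|t|^2-|x|^2)f(x)dx\le C|t|^2-cb(0)^2$. Thus $\B\le-cb(0)^2$ on a ball of radius $cb(0)$, and (\ref{s1}) yields $b(0)\le C\delta$. By (\ref{regular}) with $y=0$, for every $A$,
\begin{equation}\label{s3}
b(x)\le(|x|/A)\vee C_A\delta .
\end{equation}

\textbf{Step 2}. We test $\B$ against $\psi(t)=(\delta^2+|t|^2)^{-d/4-\epsilon/2}$. Let
\[
G(x)=\int w_t(x)(|t|^2-|x|^2)\psi(t)dt .
\]
The density $f$ is constant on $\Omega$, and $(1_\D(t)-1_\D(x))(|t|^2-|x|^2)\le0$. Hence
\begin{equation}\label{s4}
\int_\D\psi\B\le f(0)\int_\D G .
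\end{equation}
If $b(x)\le|x|/A$ with $A$ large, then Taylor's formula and the symmetry of $K$ give
\[
G(x)=\kappa b(x)^2\psi(x)\Big\{d-(d+2\epsilon)\frac{|x|^2}{\delta^2+|x|^2}+O(A^{-2})\Big\},
\]
where the $O$-constant depends only on $d$ and $K$. Choose first $A$ and then $A_1$ large. By (\ref{s3}), $G\le-\kappa\epsilon b^2\psi$ for $|x|\ge A_1\delta$. For $|x|<A_1\delta$ we have $b\le C\delta$, so $|G|\le C\delta^{2-d/2-\epsilon}$. Also $\int\psi^2\le C\delta^{-2\epsilon}$. Now (\ref{s4}), (\ref{s1}) and the Cauchy--Schwarz inequality give
\[
\int_{1/2\le|x|\le1}b^2\le C\delta^{2+d/2-\epsilon}.
\]
By Jensen's inequality and (\ref{s2}), $\delta^{d+4}\ge cn^{-1}\delta^{-d(d+4-2\epsilon)/4}$. That is,
\[
\delta^{(d+4)^2/4-d\epsilon/2}\ge c/n .
\]
Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
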